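# Nested User Groups and the Cost of XOR Delivery in Alpha Fair Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha fair coded caching routes whole files to $2^K-1$ user groups, forms XORs inside each group, and multicasts them over a fading Gaussian broadcast channel. Its known optimality guarantee holds only among schemes of the same form. We compare it with all delivery codes, assuming decentralized placement, distinct requests, a per-slot power constraint and channel states known to all terminals.

Suppose that the gains are independent and finite-valued, and that each user sees its best gain with probability at least the normalized cache size $m$. Then at most $K$ nested groups reach any achievable rate vector once the power is multiplied by an explicit factor. This factor depends only on the gain levels and is best possible in the worst case. For independent on-off channels with a common on gain, we determine exactly when the scheme attains the capacity region, and show that its worst-case rate loss is the factor $2-m$. For independent Rayleigh fading with fixed $m$ and mean gains within a ratio $D$, the worst-case power factor over all $K$ has order $1+\log D$, up to a triple logarithm of the SNR.

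## I. Introduction

Coded caching [3], [4] lets one multicast packet serve users who want different files. On a wireless downlink, such a packet can be sent efficiently only when all its recipients have good channels. The caches determine which recipient sets are needed, while the fading determines which ones are available. There is no evident reason for the two to match.

Destounis, Kobayashi, Paschos and Ghorbel [1] handle this mismatch with a routing layer. Each requested file is assigned to a group of users, and the decentralized XORs of [4] are formed inside that group. Each XOR then waits in a queue until it is sent by superposition coding. Their online policy approaches the best alpha fair utility over the resulting rate region $\Lambda^{CC}$. They regard this restriction on the code as mild, but its cost is not quantified, and the choice among the $2^K-1$ groups is left to backpressure.

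We therefore ask: *how much power could an arbitrary delivery code save over this architecture, and how many of the groups are needed?* Fairness objectives generally select unequal rates, so the answer should cover the whole rate region.

Our answer uses a simple rule. Sort the users by target rate, and use only the groups formed by the first $j$ users, $j=1,\dots,K$. For decentralized placement and distinct requests, we prove the following.

1) **A sharp power factor.** Suppose that the nonzero gains lie in $\{a_1<\dots<a_L\}$ and satisfy a *peak condition* (Definition 2). It holds, for example, for independent users who each see their own best gain with probability at least $m$. Then nested groups at power $\kappa P$ match every code at power $P$, where $\kappa=\sum_\ell(1-a_{\ell-1}/a_\ell)$ and $a_0=0$. No smaller factor works for all such channels, even with all groups allowed.

2) **Exact capacity regions.** Let user $k$ be on with probability $p_k$, independently and with a common on gain. Then $\Lambda^{CC}$ is the capacity region if and only if at most one $p_k$ is below $m$ or none is above $m$. The worst-case rate loss is exactly the factor $2-m$. For a common probability $p$, at most $K$ groups are needed when $p\ge m$, and exponentially many when $p<m$.

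3) **Rayleigh fading.** For the independent Rayleigh channel of [1] and fixed $m$, nested groups lose a power factor $O(1+\log D)$ times a triple logarithm of the SNR. Here $D$ is the ratio of the largest to the smallest mean gain. The $\log D$ term is necessary. For a fixed range of mean gains, the relative rate loss vanishes at high SNR, uniformly in $K$.

### A. Related work

The journal version [2] of [1] also optimizes over $\Lambda^{CC}$. User selection is studied in [6], and [7] treats the asymptotic optimality of threshold rules among selection policies. The scheme of [8] uses joint cache-channel coding over symmetric fading channels with centralized placement. We use a decentralized variant of it to show that our power factors are necessary. For static Gaussian channels and equal file rates, inner and outer bounds appear in [9], [10].

The closest capacity result is that of Ghorbel, Kobayashi and Yang [11], for erasure channels with decentralized caches and *delayed* state feedback. It covers up to three users, symmetric channels, and one-sided fair rates. Two-user erasure channels are studied in [12]. Our on-off result concerns *current* state information, and allows any number of users, unequal statistics and arbitrary rates. Its cache-free limit is the region of Tassiulas and Ephremides [13].

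Several of our ingredients are standard. The outer bound is the acyclic argument of index coding [14], [15]. Nested grouping amounts to cutting zero-padded XORs of unequal files at the file lengths; see [4], [16] for zero padding and unequal file sizes. Hypotheses similar to the peak condition are familiar from domination by product measures [19]. The main new step is Lemma 3, which shows that the acyclic bounds already imply all the scheduling constraints of the nested scheme.

## II. System Model and Problem Formulation

Logarithms are natural unless marked otherwise, and rates are in nats per channel use. We write $[K]=\{1,\dots,K\}$.

### A. Transmission model

**Caching model.** Each user caches each bit independently with probability $m\in(0,1)$, and we put $q=1-m$. Let $\mathcal M$ denote a random subset of $[K]$ that contains each user independently with probability $m$. The requested data $W_1,\dots,W_K$ are independent and uniform. As in [1], we work in the large-file limit. Thus the part $W_{k|I}$ of $W_k$ cached by exactly the users in $I$ has relative size $\Pr(\mathcal M=I)$.

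**Downlink channel model.** In slot $t$, user $k$ receives
$$\boldsymbol y_k(t)=\sqrt{h_k(t)}\,\boldsymbol x(t)+\boldsymbol z_k(t),$$
where the noise is white complex Gaussian with unit variance. The gain vectors $\boldsymbol h(t)$ are i.i.d. over slots, have finite mean, and are known to all terminals. Gains of different users may be dependent unless we say otherwise. The power per channel use is at most $P$ in every slot, whatever the channel states. Slots are long, and there is no output feedback.

**Definition 1 (Capacity region).** $\Lambda(P)$ is the closure of the set of rate vectors $\boldsymbol R$ at which $W_1,\dots,W_K$ can be delivered with vanishing error probability. The placement is the one above. The delivery code is arbitrary and may span many slots.

### B. Fair file delivery

The objective is to maximize $\sum_k g(R_k)$, where $g$ is an alpha fair utility [1], [5] with $\alpha\ge0$. We only use that $g$ is concave and strictly increasing. Our main results are inclusions between regions, so they compare the optimal utilities for all $\alpha$ at once.

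### C. Code-constrained rate region

Let $\Gamma_P(\boldsymbol h)$ be the capacity region in state $\boldsymbol h$ for independent multicast messages of rates $\mu_I$, $\emptyset\ne I\subseteq[K]$. Number the users so that $h_1\ge\dots\ge h_K$. Let $s_k$ be the total rate of the messages with a recipient in $\{k,\dots,K\}$, and put $s_{K+1}=0$. Solving [1, Theorem 1] for the power (see also [9, Eq. (9)]) gives
$$\boldsymbol\mu\in\Gamma_P(\boldsymbol h)\iff\sum_{k=1}^K\frac{e^{s_k}-e^{s_{k+1}}}{h_k}\le P. \tag{1}$$
Users of zero gain receive nothing and are omitted from the sum.

A *routing* $\boldsymbol\sigma$ combines data of the users in $J$ at rate $\sigma_J\ge0$ per user. The XORs intended for a nonempty set $I$ then have rate
$$\nu(I)=\sum_{J\supseteq I}\sigma_J\,m^{|I|-1}q^{|J|-|I|+1}=\frac qm\sum_J\sigma_J\Pr(\mathcal M\cap J=I). \tag{2}$$
The coefficient is the fraction of a file cached, within $J$, by exactly $|I|-1$ specified users. Its exponents are misprinted in [1].

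Following [1, Theorem 5], $\Lambda^{CC}(P)$ consists of the vectors $\boldsymbol R\ge0$ for which some routing and some $\boldsymbol\mu(\boldsymbol h)\in\Gamma_P(\boldsymbol h)$ satisfy
$$\sum_{J\ni k}\sigma_J\ge R_k\quad\forall k,\qquad \nu(I)\le\mathbb E\,\mu_I(\boldsymbol h)\quad\forall I. \tag{3}$$
This is a convex subset of $\Lambda(P)$. The policy of [1], with large enough admission and routing caps, approaches the best utility in it [1, Theorem 6].

## III. Outer Bound

For $S\subseteq[K]$, list its users as $k_1,k_2,\dots$ by decreasing rate, and define
$$T_S(\boldsymbol R)=\sum_{i=1}^{|S|}q^iR_{k_i}.$$
Let $\Lambda^{\rm out}(P)$ be the set of $\boldsymbol R\ge0$ such that
$$T_S(\boldsymbol R)\le\mathbb E\log\Big(1+P\max_{k\in S}h_k\Big)\qquad\forall S\ne\emptyset. \tag{4}$$

**Lemma 1.** *For every fading law, $\Lambda(P)\subseteq\Lambda^{\rm out}(P)$.*

*Proof.* Let $W'_i$ be the part of $W_{k_i}$ cached by none of $k_1,\dots,k_i$. It has rate $q^iR_{k_i}$. Consider a receiver with gain $\max_{k\in S}h_k(t)$, and reveal to it all bits outside $W'_1,\dots,W'_{|S|}$. By scaling its output and adding noise, it can simulate the output of any user in $S$.

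The cache of $k_i$ contains no bit of $W'_j$ for $j\ge i$. Hence, after recovering $W'_1,\dots,W'_{i-1}$, the receiver can run the decoder of $k_i$ and recover $W'_i$. It thus decodes at total rate $T_S(\boldsymbol R)$ with vanishing error probability. The point-to-point converse gives (4). ∎

## IV. Proposed Nested Grouping

### A. Solution plan

Given $\boldsymbol R$, list all users as $k_1,\dots,k_K$ by decreasing rate and set
$$\sigma_{\{k_1,\dots,k_j\}}=R_{k_j}-R_{k_{j+1}},\qquad j=1,\dots,K, \tag{5}$$
with $R_{k_{K+1}}=0$. All other groups are unused. Let $\Lambda^{\rm nest}(P)\subseteq\Lambda^{CC}(P)$ be the set of $\boldsymbol R$ for which (3) can be met with this routing.

We will divide the signal into layers, each decoded by some set $A$ of users. An XOR for $I$ can use any layer with $A\supseteq I$, so scheduling becomes a transportation problem. Call a family of sets an *up-set* if it is closed under taking supersets. The following finite form of Strassen's theorem [18] is a consequence of max-flow min-cut.

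**Lemma 2.** *Let $\nu,\lambda$ be finite measures on the subsets of a finite set, with $\nu(\mathcal U)\le\lambda(\mathcal U)$ for every up-set $\mathcal U$. Then there are numbers $\pi(I,A)\ge0$, vanishing unless $I\subseteq A$, such that $\sum_A\pi(I,A)=\nu(I)$ and $\sum_I\pi(I,A)\le\lambda(A)$.*

There are doubly exponentially many up-sets. The bounds (4) correspond only to those of the form $\{I:I\cap S\ne\emptyset\}$. We next give a condition under which these suffice.

### B. Reduction of the scheduling constraints

**Definition 2 (Peak condition).** A gain vector $\boldsymbol h$ satisfies the peak condition if the users can be numbered so that, almost surely,
$$\Pr\Big(h_k\ge\max_{j>k}h_j\ \Big|\ (h_j)_{j\ne k}\Big)\ge m,\qquad k=1,\dots,K-1.$$

This numbering is unrelated to the order of the rates. The condition holds for independent users who each attain their largest gain with probability at least $m$: number them by decreasing largest gain. In particular, it holds for all static channels, and for every independent finite-state channel once $m$ is small enough.

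For an up-set $\mathcal U$ of nonempty sets and a vector $\boldsymbol v\ge0$, put
$$\Phi_{\mathcal U}(\boldsymbol v)=\max_{I\in\mathcal U}\min_{k\in I}v_k=\int_0^\infty\mathbf 1\big\{\{k:v_k>\theta\}\in\mathcal U\big\}\,d\theta. \tag{6}$$
The empty family has $\Phi_{\mathcal U}=0$.

**Lemma 3.** *Let $\boldsymbol h$ satisfy the peak condition. Let $C_k=\phi(h_k)$ be integrable, where $\phi$ is nonnegative and nondecreasing. Let $V_k=v_k\mathbf 1\{k\in\mathcal M\}$ for constants $v_k\ge0$. If*
$$\mathbb E\max_{k\in S}V_k\le\mathbb E\max_{k\in S}C_k\qquad\forall S\neq\emptyset,$$
*then $\mathbb E\,\Phi_{\mathcal U}(\boldsymbol V)\le\mathbb E\,\Phi_{\mathcal U}(\boldsymbol C)$ for every up-set $\mathcal U$ of nonempty sets.*

*Proof.* Number the users as in Definition 2. The maximum in (6) can be restricted to minimal members of $\mathcal U$. We use induction on the number of users that occur in minimal members. If every minimal member is a singleton, the claim is the hypothesis.

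Otherwise, let $k$ be the smallest index that occurs in a minimal member of size at least two. Define
$$\mathcal U_0=\{I:I\setminus\{k\}\in\mathcal U\},\qquad\mathcal U_1=\{I:I\cup\{k\}\in\mathcal U\}.$$
Since $\{k\}\notin\mathcal U$, both are up-sets of nonempty sets. Their minimal members involve fewer users, so the induction hypothesis applies to them.

Their functions $\Phi_0$ and $\Phi_1$ are obtained from $\Phi_{\mathcal U}$ by setting coordinate $k$ to $0$ and to $\infty$, respectively. Thus $\Phi_0\le\Phi_{\mathcal U}\le\Phi_1$, and neither depends on coordinate $k$. Conditioning on whether $k\in\mathcal M$ gives
$$\mathbb E\Phi_{\mathcal U}(\boldsymbol V)\le q\,\mathbb E\Phi_0(\boldsymbol V)+m\,\mathbb E\Phi_1(\boldsymbol V)\le q\,\mathbb E\Phi_0(\boldsymbol C)+m\,\mathbb E\Phi_1(\boldsymbol C). \tag{7}$$

By the choice of $k$, every minimal member containing $k$ also contains a larger index. Therefore $\Phi_{\mathcal U}(\boldsymbol C)=\Phi_1(\boldsymbol C)$ on the event $\mathcal E=\{h_k\ge\max_{j>k}h_j\}$. It follows that
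$$\Phi_{\mathcal U}(\boldsymbol C)\ge\Phi_0(\boldsymbol C)+\mathbf 1_{\mathcal E}\,\big(\Phi_1(\boldsymbol C)-\Phi_0(\boldsymbol C)\big).$$
The difference in parentheses is nonnegative and is determined by $(h_j)_{j\ne k}$. By the peak condition, $\mathbb E\Phi_{\mathcal U}(\boldsymbol C)$ is at least the right side of (7). ∎

### C. Scheduling and transmission

**Theorem 4.** *Let $\hat{\boldsymbol h}$ be a function of $\boldsymbol h$ that satisfies $0\le\hat{\boldsymbol h}\le\boldsymbol h$ and the peak condition. Let $\psi$ be nondecreasing and right-continuous, with $\psi(0)=0$ and $\int_{(0,\infty)}d\psi(t)/t\le P'$. If $\boldsymbol R\ge0$ satisfies*
$$T_S(\boldsymbol R)\le\mathbb E\log\Big(1+\psi\big(\max_{k\in S}\hat h_k\big)\Big)\qquad\forall S\ne\emptyset, \tag{8}$$
*then $\boldsymbol R\in\Lambda^{\rm nest}(P')$.*

*Proof.* Put $C_k=\log(1+\psi(\hat h_k))$. In state $\boldsymbol h$, give each nonempty set $A$ a layer of rate
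$$\lambda_{\boldsymbol h}(A)=\int_0^\infty\mathbf 1\big\{\{k:C_k>\theta\}=A\big\}\,d\theta.$$
If the users are sorted by decreasing $\hat h_k$, these rates have $s_k=C_k$ in (1). With $\hat h_{K+1}=0$, they need power
$$\sum_k\frac{\psi(\hat h_k)-\psi(\hat h_{k+1})}{\hat h_k}\le\int\frac{d\psi(t)}t\le P'.$$
Hence $\lambda_{\boldsymbol h}\in\Gamma_{P'}(\hat{\boldsymbol h})\subseteq\Gamma_{P'}(\boldsymbol h)$. Let $\lambda=\mathbb E\lambda_{\boldsymbol h}$. By (6), $\lambda(\mathcal U)=\mathbb E\Phi_{\mathcal U}(\boldsymbol C)$.

Now put $V_k=\frac qmR_k\mathbf 1\{k\in\mathcal M\}$. By (2), (5) and (6),
$$\nu(\mathcal U)=\frac qm\int_0^\infty\Pr\big(\mathcal M\cap\{k:R_k>\theta\}\in\mathcal U\big)\,d\theta=\mathbb E\Phi_{\mathcal U}(\boldsymbol V).$$
The $i$-th user of $S$, in decreasing order of rate, is the first one in $\mathcal M$ with probability $mq^{i-1}$. Hence $\mathbb E\max_{k\in S}V_k=T_S(\boldsymbol R)$, and (8) is the hypothesis of Lemma 3. So $\nu(\mathcal U)\le\lambda(\mathcal U)$ for all up-sets, since neither measure charges the empty set.

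Take $\pi$ from Lemma 2. In every state, give a fraction $\pi(I,A)/\lambda(A)$ of layer $A$ to the XORs for $I$, ignoring layers with $\lambda(A)=0$. Since $I\subseteq A$, the resulting rates lie in $\Gamma_{P'}(\boldsymbol h)$. They satisfy $\mathbb E\mu_I=\nu(I)$, which proves (3). ∎

## V. Performance Analysis

### A. Finite-state fading

**Theorem 5.** *Let the gains take values in $\{0=a_0<a_1<\dots<a_L\}$, and put*
$$\kappa=\sum_{\ell=1}^L\Big(1-\frac{a_{\ell-1}}{a_\ell}\Big)\le\min\Big\{L,\ 1+\log\frac{a_L}{a_1}\Big\}.$$
*Under the peak condition,*
$$\Lambda(P)\subseteq\Lambda^{\rm out}(P)\subseteq\Lambda^{\rm nest}(\kappa P).$$
*Conversely, for any $m$, any $P>0$, any levels and any $\kappa'<\kappa$, there is a static channel with these levels for which $\Lambda(P)\not\subseteq\Lambda^{CC}(\kappa'P)$.*

*Proof.* Apply Theorem 4 with $\hat{\boldsymbol h}=\boldsymbol h$ and $\psi(t)=P\max\{a_\ell:a_\ell\le t\}$. Then (8) coincides with (4), and $\int d\psi(t)/t=\kappa P$. The converse is proved in Appendix A. ∎

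In the worst case, therefore, the $2^K-1$ groups offer no better guarantee than the $K$ nested ones.

### B. On-off fading

When $L=1$ we have $\kappa=1$. Theorem 5 then shows that (4) is the exact capacity region of every on-off channel with the peak condition, including correlated ones. For independent users we can also describe what happens when the condition fails.

**Theorem 6.** *Let the gains be independent, with $h_k=a$ with probability $p_k>0$ and $h_k=0$ otherwise. Put $c=\log(1+aP)>0$.*

*(a) If at most one $p_k$ is below $m$, or none is above $m$, then $\Lambda^{CC}=\Lambda$, and this region is given by*
$$T_S(\boldsymbol R)\le c\Big(1-\prod_{k\in S}(1-p_k)\Big)\qquad\forall S\neq\emptyset. \tag{9}$$
*In the first case it also equals $\Lambda^{\rm nest}$. In the second case it is the box $\prod_k[0,cp_k/q]$.*

*(b) In every other case, $\Lambda^{CC}\ne\Lambda$.*

*(c) Always $\Lambda\subseteq(2-m)\Lambda^{CC}$. For each $m$, no smaller factor works for all $K$ and all $(p_k)$.*

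*(d) If $p_k=p<m$ for all $k$, then a routing that uses at most $G$ groups achieves*
$$\sum_kR_k\le\frac cq\Big(1+\frac{\log(GK)}{\log(m/p)}\Big).$$
*For fixed $p$ and $m$, any fixed fraction of the sum capacity $cpK/q$ therefore needs $G=e^{\Omega(K)}$.*

*Proof.* See Appendix B. ∎

The region (9) shows that the parameter $\alpha$ can have no effect at all, even when the users are statistically different.

**Corollary 7.** *In the setting of Theorem 6, let $p_k\ge p>m$ for all $k$, and put $\rho=(1-p)/q$. Suppose that $K\ge2$ is large enough that $q^{K-1}\le1-\rho$ and $\rho^{K-1}\le m$. Then for every $\alpha\ge0$, the unique alpha fair point of $\Lambda$ gives every user the rate*
$$R^*=\frac{cm}q\cdot\frac{1-\prod_k(1-p_k)}{1-q^K}.$$
*It is achieved with the single group $[K]$.*

*Proof.* The function $\rho^s+q^{K-s}$ is convex in $s$, and is at most $1$ at $s=1$ and at $s=K-1$. For $1\le s<K$ we therefore have $(1-p)^s+q^K\le q^s$, and so
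$$1-q^s\le(1-q^K)\big(1-(1-p)^s\big).$$
Hence the equal-rate vector satisfies (9) for $|S|=s<K$. It satisfies (9) with equality for $S=[K]$.

For any $\boldsymbol R\in\Lambda$ with average $\bar R$, Chebyshev's sum inequality gives $T_{[K]}(\boldsymbol R)\ge\bar R\sum_{i=1}^Kq^i$, with equality only for equal rates. Thus every other point of $\Lambda$ has $\bar R<R^*$, and its utility is at most $Kg(\bar R)<Kg(R^*)$. For equal rates, (5) uses only the group $[K]$. ∎

### C. Rayleigh fading

Let $h_k=b_kE_k$, where the $E_k$ are independent unit exponentials and $b_k\in[b_{\min},b_{\max}]$ with $b_{\min}>0$. Put $D=b_{\max}/b_{\min}$ and $\tau=\log(1/m)$. These gains fail the peak condition, but the clipped gains $b_k\min\{E_k,\tau\}$ satisfy it.

**Theorem 8.** *For independent Rayleigh fading, define*
$$n=\min\Big\{K,\ \Big\lceil\frac1m\log\frac{2+2\log(1+Pb_{\max})}m\Big\rceil\Big\},$$
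$$\kappa_{\rm R}=10\Big(1+\frac{1+\log n}\tau\Big)\big(2+\log D+\log^+\tau\big).$$
*Then $\Lambda(P)\subseteq\Lambda^{\rm out}(P)\subseteq\Lambda^{\rm nest}(\kappa_{\rm R}P)$.*

*Conversely, for any $m$, any $P>0$ and any range $[b_{\min},b_{\max}]$, there is a system with mean gains in this range for which $\Lambda(P)\not\subseteq\Lambda^{CC}(\frac15P\log_2D)$.*

*Proof.* See Appendix C. ∎

**Corollary 9.** *In the setting of Theorem 8, let $\eta=\log\kappa_{\rm R}/\log(1+Pb_{\min}/2)$. If $\eta<1$, then $(1-\eta)\Lambda(P)\subseteq\Lambda^{\rm nest}(P)$. For fixed $m$, $b_{\min}$ and $b_{\max}$, we have $\eta\to0$ as $P\to\infty$, uniformly in $K$.*

*Proof.* The function $u\mapsto\log(1+e^u)$ is convex, and $\mathbb E\log E_k=-\gamma>-\log2$, where $\gamma$ is Euler's constant. So each right side of (4) is at least $\log(1+Pb_{\min}/2)$. Dividing $P$ by $\kappa_{\rm R}$ lowers it by at most $\log\kappa_{\rm R}$. Hence $(1-\eta)\Lambda^{\rm out}(P)\subseteq\Lambda^{\rm out}(P/\kappa_{\rm R})$. Since $\kappa_{\rm R}$ is nondecreasing in $P$, Theorem 8 places the last region inside $\Lambda^{\rm nest}(P)$. ∎

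## VI. Numerical Examples

The following values are evaluations of the formulas above.

**Two gain levels.** Take static users with gains $1$ and $0.04$, which are the two mean gains simulated in [1]. Then $\kappa=1.96$. No delivery code saves more than $2.93$ dB over nested grouping, for any $K$, $m$, $P$ and $\alpha$.

**No tradeoff in $\alpha$.** Take $m=0.6$ and independent on probabilities anywhere in $[0.7,1]$. Corollary 7 applies for every $K\ge3$. For the probabilities $(0.9,0.9,0.7,0.7)$, every $\alpha$ gives each user the rate $R^*\approx1.538\,c$.

**A smallest lossy on-off system.** Take $m=1/2$, on probabilities $(1,\frac14,\frac14)$, and $R_2=R_3=c/2$. By Appendix B, $\Lambda^{CC}$ forces $R_1\le25c/16$, whereas $R_1=26c/16$ is achievable.

## VII. Conclusions

Under the peak condition, $K$ nested groups are optimal against all delivery codes up to a sharp power factor for finite-state fading, and are exactly optimal for on-off fading. For independent Rayleigh fading and fixed $m$, the worst-case power factor grows logarithmically with the spread of the mean gains.

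These results concern long-run rates under decentralized placement. Nested grouping reduces the number of routing variables, but it still uses up to $2^K-1$ codeword queues, and we make no claim about delay. The constants in Theorem 8 are not optimized. We have not determined whether its dependence on the SNR is necessary.

## Appendix A: Proof of the Converse in Theorem 5

Here and in Appendix B we use the following fact about broadcasting with side information [17], which follows from point-to-point random coding. Suppose that one Gaussian codebook is indexed by a tuple of independent messages. A receiver that knows some of the messages decodes the others if their total rate is below its ergodic capacity.

We apply this fact separately to classes of slots, and omit the vanishing rate backoffs. The randomness used to classify the slots is known to all terminals and can be fixed in advance.

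The next lemma serves both Theorem 5 and Theorem 8.

**Lemma 10.** *Fix $L$ gain laws with finite means and tails $F_\ell(t)=\Pr(h\ge t)$. Let $h^*_\ell$ have tail $\min\{1,F_\ell(t)/m\}$, and put $x_\ell=\mathbb E\log(1+Ph_\ell^*)$. Consider $N$ users of each law, all independent. If $\Lambda(P)\subseteq\Lambda^{CC}(P')$ for every $N$, then for all weights $w_\ell\ge0$,*
$$\sum_\ell w_\ell(e^{x_\ell}-1)\le P'\sup_{t>0}\ t\sum_\ell w_\ell\Pr(h_\ell^*\ge t). \tag{10}$$

*Proof.* We first construct a point of $\Lambda(P)$, adapting [8]. In each slot, mark a user if its gain lies in the top fraction $m$ of its own law, breaking ties independently at random. The marked set $B$ is distributed as $\mathcal M$. Given $B$, a marked user of class $\ell$ has a gain distributed as $h^*_\ell$.

On the slots with marked set $B$, send a codeword indexed by $(W_{k|B\setminus\{k\}})_{k\in B}$. User $k\in B$ lacks only its own entry, whose rate is $\frac qmR_k\Pr(\mathcal M=B)$. Hence the vector with $R_k=\frac mqx_\ell$ in class $\ell$ lies in $\Lambda(P)$.

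Suppose that this vector satisfies (3) at power $P'$. Let $S_\ell$ be the set of users in class $\ell$, and put
$$f_\ell(I)=\min\Big\{1,\frac{|I\cap S_\ell|}{mN}\Big\},\qquad\delta_N=\mathbb Ef_\ell(\mathcal M).$$
By the law of large numbers, $\delta_N\to1$. The quantity $\mathbb Ef_\ell(\mathcal M\cap J)$ is a concave function of $|J\cap S_\ell|$ that vanishes at zero. It is therefore at least $\delta_N|J\cap S_\ell|/N$. By (2) and (3),
$$\mathbb E\sum_I\mu_If_\ell(I)\ge\frac qm\cdot\frac{\delta_N}N\sum_{k\in S_\ell}R_k=\delta_Nx_\ell. \tag{11}$$

Now fix a state and sort the users as in (1). Since $f_\ell$ is increasing,
$$\sum_I\mu_If_\ell(I)\le\sum_kf_\ell([k])(s_k-s_{k+1})=\sum_k\big(f_\ell([k])-f_\ell([k-1])\big)s_k.$$
The last expression is a convex combination of the $s_k$. Jensen's inequality and summation by parts give
$$\exp\Big(\sum_I\mu_If_\ell(I)\Big)-1\le\sum_kf_\ell([k])\,(e^{s_k}-e^{s_{k+1}}). \tag{12}$$

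Let $\hat F_\ell(t)$ be the fraction of users in $S_\ell$ with gain at least $t$. Then $f_\ell([k])\le\min\{1,\hat F_\ell(h_k)/m\}$. Multiply (12) by $w_\ell$, sum over $\ell$, and use (1). Taking expectations, and using (11) with Jensen's inequality, we obtain
$$\sum_\ell w_\ell(e^{\delta_Nx_\ell}-1)\le P'\,\mathbb E\sup_{t>0}\ t\sum_\ell w_\ell\min\{1,\hat F_\ell(t)/m\}.$$

Finally, $\mathbb E\sup_tt|\hat F_\ell(t)-F_\ell(t)|\to0$. On $t\le T$ this follows from the Glivenko–Cantelli theorem and bounded convergence. On $t>T$ we have $t\hat F_\ell(t)\le N^{-1}\sum_{k\in S_\ell}h_k\mathbf 1\{h_k>T\}$. The mean of this bound also bounds $tF_\ell(t)$, and it tends to zero as $T\to\infty$. Letting $N\to\infty$ proves (10). ∎

For Theorem 5, let class $\ell$ have the constant gain $a_\ell$, so that $h^*_\ell=a_\ell$. Take $w_\ell=1/a_\ell-1/a_{\ell+1}$, with $1/a_{L+1}=0$. The left side of (10) is $P\sum_\ell a_\ell w_\ell=\kappa P$. The sum on the right telescopes, and the supremum equals $1$. Thus $P'\ge\kappa P$, and for $\kappa'<\kappa$ the inclusion fails for some $N$. ∎

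## Appendix B: Proof of Theorem 6

Measure rates in units of $c$, and let $A$ be the set of users that are on. By (1), the feasible rates in a slot are those supported on subsets of $A$ with $\sum_I\mu_I\le1$. Put $u_k=\min\{1,p_k/m\}$.

### A. Part (a) and the inclusion in (c)

If at most one $p_k$ is below $m$, number that user last. The peak condition then holds, and Theorem 5 applies with $\kappa=1$.

For general $(p_k)$, let the random set $\mathcal J$ contain each $k$ independently with probability $u_k$, independently of $\mathcal M$. Set $\sigma_J=\frac mq\Pr(\mathcal J=J)$. By (2), $\nu(I)=\Pr(\mathcal M\cap\mathcal J=I)$. The set $\mathcal M\cap\mathcal J$ contains each $k$ independently with probability $\min\{m,p_k\}$, so it can be generated by randomly deleting users from $A$. Hence
$$\boldsymbol R^0=\big(\min\{m,p_k\}/q\big)_{k\in[K]}\in\Lambda^{CC}.$$
If no $p_k$ exceeds $m$, this point meets every singleton constraint in (9) with equality. So $\Lambda^{CC}$, $\Lambda$ and $\Lambda^{\rm out}$ all equal the box. This proves (a).

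Now let $\boldsymbol R\in\Lambda$, and obtain $\boldsymbol R'$ by zeroing the rates of the users with $p_k<m$. Part (a), applied to the remaining users, gives $\boldsymbol R'\in\Lambda^{CC}$. If $p_k<m$, then $R_k\le R^0_k$. If $p_k\ge m$, then $mR_k\le m/q=R_k^0$. Thus $\boldsymbol R\le\boldsymbol R^0+q\boldsymbol R'$, and convexity gives $\boldsymbol R\in(1+q)\Lambda^{CC}=(2-m)\Lambda^{CC}$.

### B. A code outside the restricted class

Suppose that $p_1>m$, and let $S$ be a set of users with $p_k<m$. For $B\subseteq S$, put
$$\beta(B)=\Pr(\mathcal M\cap S=B),\qquad u(B)=\max_{k\in B}u_k,\qquad \bar u=\sum_B\beta(B)u(B),$$
with $u(\emptyset)=0$. We claim that $\Lambda$ contains the point
$$qR_1=p_1-(p_1-m)\bar u,\qquad qR_k=p_k\quad(k\in S), \tag{13}$$
with all other rates zero. Caches outside $S\cup\{1\}$ are ignored.

Label each slot with a set $B$ satisfying $A\cap S\subseteq B\subseteq S$, by adding off users independently so that $\Pr(k\in B)=m$. The label has law $\beta$. Given the label, each $k\in B$ is on with probability $u_k$.

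Independently of the label and of the states in $S$, give the slot type 1, 2 or 3, with probabilities $m$, $p_1-m$ and $1-p_1$. Do this so that user 1 is on exactly in types 1 and 2.

For $k\in B$, the subfiles $W_{k|(B\setminus\{k\})\cup\{1\}}$ and $W_{k|B\setminus\{k\}}$ have rates $m\beta(B)u_k$ and $q\beta(B)u_k$. We use one codebook for each label and type. The following rates are per channel use of that class of slots.

- **Type 1.** Send the first subfile of each $k\in B$ at rate $u_k$. Also send, at rate $1$, missing bits of user 1 that all users in $B$ have cached. Each of these receivers lacks only its own entry, and decodes it.
- **Types 2 and 3.** Take the second subfile of each $k\in B$ at rate $u_k$, and send their zero-padded XOR, of rate $u(B)$. User $k$ knows all of it except an initial segment of rate $u_k$, which it decodes.
- **Addition in type 2.** Also send, at rate $1-u(B)$, missing bits of user 1 cached by all of $B$. The users in $B$ know these bits. User 1 decodes the whole tuple, whose rate is $1$.

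This serves the users in $S$ completely. For user 1, label $B$ offers rate $\beta(B)r(B)$, where $r(B)=m+(p_1-m)(1-u(B))$. The offers sum to $qR_1$. The missing bits of user 1 that are cached in $S$ by exactly $B'$ have rate $qR_1\beta(B')$.

Since $r$ is decreasing, Harris's inequality [20] gives
$$\sum_{B\in\mathcal U}\beta(B)r(B)\le qR_1\,\beta(\mathcal U)$$
for every up-set $\mathcal U$. By Lemma 2, each offer $B$ can be filled with bits having $B'\supseteq B$. The totals agree, so all missing bits are delivered. This proves (13).

### C. Part (b)

In the remaining case we may assume $p_1>m>p_2\ge p_3$. Take $S=\{2,3\}$, and let $\omega=\Pr(A\cap S\ne\emptyset)$. Then
$$\bar u=p_2+qp_3<p_2+(1-p_2)p_3=\omega.$$

Consider a point of $\Lambda^{CC}$ with $qR_k=p_k$ for $k\in S$. By (2) and (3), the XORs whose recipient set contains $k$ have total rate at least $qR_k$. Hence, whenever $k\in S$ is on, the whole slot must carry such XORs. The XORs that are intended for user 1 and avoid $S$ therefore have rate at most $p_1(1-\omega)$.

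The XORs that meet $S$ have rate at most $\omega$. By (2), at most a fraction $m$ of them are intended for user 1. Thus
$$qR_1\le p_1(1-\omega)+m\omega=p_1-(p_1-m)\omega,$$
which excludes the point (13).

### D. Sharpness in (c)

Take $p_1=1$, and let $S$ consist of $N$ users with $p_k=p<m$. Put $f(I)=1$ if $1\in I$, and $f(I)=|I|/(Np)$ otherwise. By (2), at least a fraction $q$ of the XORs intended for $k\in S$ avoid user 1. Every point of $\Lambda^{CC}$ therefore satisfies
$$qR_1+\frac q{Np}\sum_{k\in S}qR_k\le\sum_I\nu(I)f(I)\le\mathbb E\max\Big\{1,\frac{|A\cap S|}{Np}\Big\}.$$
The right side tends to $1$ as $N\to\infty$. At the point (13), the left side is at least $1+q-qp/m$, because $\bar u\le p/m$. Letting $p\to0$ shows that $2-m$ cannot be lowered.

### E. Part (d)

Summing (2) over $I$ gives $\sum_Jq\sigma_J\le1$. Taking $I=J$ in (2) and (3) gives $\sigma_Jm^{|J|-1}q\le p^{|J|}$, so $q\sigma_J\le(p/m)^{|J|}$. Separating the groups of size at most $s$ from the others, we get
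$$q\sum_kR_k\le\sum_Jq\sigma_J|J|\le s+GK(p/m)^s.$$
Choose $s=\log(GK)/\log(m/p)$. ∎

## Appendix C: Proof of Theorem 8

### A. Achievability

We first record a standard comparison from reliability theory [21]. If $Y$ is a maximum of independent exponentials, then
$$\mathbb E\log Y\ge\log\mathbb EY-\gamma. \tag{14}$$
Indeed, memorylessness gives $\mathbb E(Y-t)^+\le\mathbb EY\cdot\Pr(Y>t)$. The left side has derivative $-\Pr(Y>t)$, so it is at most $\mathbb EY\,e^{-t/\mathbb EY}$. Hence $\mathbb E\min\{Y,t\}$ is at least its value for an exponential with the same mean. Now (14) follows from the identity
$$\log y=\int_0^\infty\big(\min\{y,t\}-\min\{1,t\}\big)\,t^{-2}\,dt.$$

Let $\hat h_k=b_k\min\{E_k,\tau\}$. Each $\hat h_k$ attains its largest value with probability $m$, so the peak condition holds. Put
$$t_0=\min\{1,\tau\}\,b_{\min},\qquad t_1=\tau b_{\max},\qquad\chi=1+\frac{1+\log n}\tau,$$
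$$\psi(t)=10\chi P\min\{t^2/t_0,\ t,\ t_1\}.$$
Then $\int d\psi(t)/t=10\chi P\,(2+\log(t_1/t_0))=\kappa_{\rm R}P$. It remains to check (8) for $\boldsymbol R\in\Lambda^{\rm out}(P)$.

Fix $S$, and let $S'$ consist of its $\min\{n,|S|\}$ users of highest rate. Put $Y=\max_{k\in S'}h_k$ and $\zeta=P\,\mathbb EY$. We show that $\log(1+2\zeta)$ lies between the two sides of (8).

**Left side of (8).** By (4) and Jensen's inequality, $T_{S'}(\boldsymbol R)\le\log(1+\zeta)$. Suppose that $S'\ne S$. Then $n<K$, and so
$$q^n\le e^{-mn}\le\frac m{2+2\log(1+Pb_{\max})}.$$
Let $k$ be the lowest-rate user of $S'$. We have $qR_k\le\log(1+Pb_k)$ and $Pb_k\le\zeta$. The inequality $\log(1+w)\le w$ is equivalent to
$$\frac{\log(1+w)}{1+\log(1+w)}\le\frac w{1+w}.$$
Using this with $w=Pb_k$, we obtain
$$T_S(\boldsymbol R)-T_{S'}(\boldsymbol R)\le\frac{q^n}m\log(1+Pb_k)\le\frac\zeta{2(1+\zeta)}\le\log\frac{1+2\zeta}{1+\zeta}.$$
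In either case, $T_S(\boldsymbol R)\le\log(1+2\zeta)$.

**Right side of (8).** Let $\hat Y=\max_{k\in S'}\hat h_k$. Since $\hat Y\le t_1$,
$$\log\psi(\hat Y)=\log(10\chi P)+\log\hat Y-\log^+(t_0/\hat Y).$$
For any $k\in S'$ we have $\log^+(t_0/\hat Y)\le\log^+(1/E_k)$, which has mean at most $1$.

Let $E_{\max}=\max_{k\in S'}E_k$. Then $\hat Y\ge Y/(1+E_{\max}/\tau)$ and $\mathbb EE_{\max}\le1+\log n$. By Jensen's inequality and (14),
$$\mathbb E\log\hat Y\ge\log\mathbb EY-\gamma-\log\chi.$$
Therefore $\mathbb E\log\psi(\hat Y)\ge\log(10e^{-1-\gamma}\zeta)\ge\log(2\zeta)$. Convexity of $\log(1+e^u)$ now gives
$$\mathbb E\log(1+\psi(\hat Y))\ge\log(1+2\zeta).$$
Since $\hat Y\le\max_{k\in S}\hat h_k$, condition (8) holds, and Theorem 4 applies.

### B. Converse

Apply Lemma 10 to $L=1+\lfloor\log_2D\rfloor$ Rayleigh classes with means $b_\ell=2^{\ell-1}b_{\min}$ and weights $w_\ell=1/b_\ell$. Here $h^*_\ell=b_\ell(\tau+E)$, with $E$ a unit exponential. By concavity,
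$$\mathbb E\log(\tau+E)\ge\log(1+\tau)+\frac{\mathbb E\log E}{1+\tau}\ge\log(1+\tau)-\gamma.$$
By convexity of $\log(1+e^u)$, the left side of (10) is therefore at least $LP(1+\tau)e^{-\gamma}$.

The right side is $P'\sup_t\sum_\ell\varphi(t/b_\ell)$, where $\varphi(v)=v\min\{1,e^{\tau-v}\}$. This function is unimodal, is at most $1+\tau$, and satisfies $\int_0^\infty\varphi(v)\,dv/v=1+\tau$. Its sum over a geometric grid of ratio $2$ is thus at most $(1+\tau)(1+1/\log2)$.

Consequently, if $\Lambda(P)\subseteq\Lambda^{CC}(P')$ for every $N$, then
$$P'\ge\frac{e^{-\gamma}}{1+1/\log2}\,LP>\frac15P\log_2D.\qquad∎$$

## References

[1] A. Destounis, M. Kobayashi, G. Paschos and A. Ghorbel, "Alpha fair coded caching," arXiv:1701.07730, 2017.

[2] A. Destounis, A. Ghorbel, G. S. Paschos and M. Kobayashi, "Adaptive coded caching for fair delivery over fading channels," arXiv:1802.02895, 2018.

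[3] M. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] M. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[5] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[6] A. Ghorbel, K.-H. Ngo, R. Combes, M. Kobayashi and S. Yang, "Opportunistic content delivery in fading broadcast channels," arXiv:1702.02179, 2017.

[7] R. Combes, A. Ghorbel, M. Kobayashi and S. Yang, "Utility optimal scheduling for coded caching in general topologies," arXiv:1801.02594, 2018.

[8] S. Saeedi Bidokhti, M. Wigger, A. Yener and A. El Gamal, "State-adaptive coded caching for symmetric broadcast channels," arXiv:1802.00319, 2018.

[9] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," arXiv:1712.03433, 2017.

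[10] E. Lampiris, J. Zhang, O. Simeone and P. Elia, "Fundamental limits of wireless caching under uneven-capacity channels," arXiv:1908.04036, 2019.

[11] A. Ghorbel, M. Kobayashi and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[12] A. Vahid, S.-C. Lin, I.-H. Wang and Y.-C. Lai, "Content delivery over broadcast erasure channels with distributed random cache," arXiv:2105.00323, 2021.

[13] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, 1993.

[14] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[15] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE ITW*, 2016.

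[16] J. Zhang, X. Lin, C.-C. Wang and X. Wang, "Coded caching for files with distinct file sizes," in *Proc. IEEE ISIT*, 2015.

[17] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, no. 2, 1965.

[19] T. M. Liggett, R. H. Schonmann and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, no. 1, 1997.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[21] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, 1975.
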